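# Exact Gain Margins of Optimization Filters for Stochastic Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization filter runs $P$ prediction steps of size $\alpha$ and $C$ correction steps of size $\beta$, and blends the two outcomes through a matrix gain $K$. We ask which gains preserve convergence on every strongly convex cost. For smooth costs and $P\alpha\ge C\beta$, the answer is the ball $\|K-I\|\le 1+P\alpha/(C\beta)$. The gain may move arbitrarily inside this ball, and no larger orthogonally invariant set has that property. We show that $P\alpha=C\beta$ is the threshold for this formula, express the radius for all $P$ and $C$ by a semidefinite program, and prove that a non-smooth term costs about half a step. The same analysis bounds the tracking error under data-dependent gains. It also places the global stability threshold of the associated extended Kalman filter at a covariance ratio of the order of the inverse condition number.

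## 1 Introduction

A decision that depends on a noisy data stream has to be revised whenever a sample arrives, usually with time for only a few iterations. A common model is to track

$$x_k^\star=\arg\min_{x\in\mathbb R^n}\ \bar f_k(x)+g(x),\qquad \bar f_k(x)=\mathbf E_{y\sim\mathcal Y_k}[f(x;y)],\tag{1}$$

where $f$ is smooth and strongly convex, $g$ is convex, and the distribution $\mathcal Y_k$ drifts. Simonetto and Massioni [1] treat (1) as a filtering problem. Given a predicted gradient $\mathsf J_k$ and a sample $y_k$, they compute

$$\begin{aligned}
w_k&=[\mathrm{prox}_{\alpha g}(\mathsf I-\alpha \mathsf J_k)]^{\circ P}x_{k-1},\\
u_k&=[\mathrm{prox}_{\beta g}(\mathsf I-\beta\nabla f(\cdot\,;y_k))]^{\circ C}w_k,\\
x_k&=(I-K_k)w_k+K_ku_k,
\end{aligned}\tag{2}$$

and obtain the gain $K_k$ from a Riccati recursion or from a matrix inequality. Here we study a question that precedes any such design: **which gains can be used at all?**

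The certificates of [1] retain only the contraction factors of the two phases, and this suggests a pessimistic answer. Unless $K=\chi I$ with $\chi\in[0,1]$, some unit vector $\xi$ satisfies $\|(I-K)^{\mathsf T}\xi\|+\|K^{\mathsf T}\xi\|>1$. Two maps with contraction factors near one can then blend into an expanding map. As the condition number grows, such certificates therefore lose every gain except the scalar convex combinations.

The actual answer is far more generous. Think of one round of (2) as a descent of duration $P\alpha+C\beta$, whose speed never increases. The correction measures the final speed, about $\|u_k-w_k\|/(C\beta)$. The gain then makes the iterate jump from $u_k$ by $(K_k-I)(u_k-w_k)$. A jump longer than duration times speed can undo the whole round. We prove that, when $P\alpha\ge C\beta$, shorter jumps cannot prevent convergence on smooth costs, whatever their directions.

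### 1.1 Contributions

- For smooth costs, we find the largest orthogonally invariant set of safe gains when $P\alpha\ge C\beta$ or $C=1$ (Theorem 1). We characterize the margin for all $P,C$ (Theorem 2), and show that the ratio one cannot be lowered (Proposition 1).
- For composite costs, we give nearly matching bounds on the margin around $K=I$, and the exact margin around $K=0$ (Theorem 3).
- We bound the tracking error for gains that depend arbitrarily on time and data (Theorem 4).
- We determine, up to an absolute constant, the covariance ratios for which the extended Kalman filter of [1], with one step per phase, converges globally (Theorem 5). Its sensitivity to initialization was left open in [1].

### 1.2 Related work

Prediction-correction methods [2] correspond to $K=I$, and the stochastic schemes of [3,4] tune scalar step sizes. The matrix gains of [1] are certified by dissipativity, following [5]; see [6] for a recent synthesis method. These are sufficient conditions, checked for given curvature bounds.

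The closest results concern deviations from a single step. Banert, Rudzusika, Öktem and Adler [7] show that a gradient step still descends after a perturbation as long as the step itself. In our terms, this is the ball of radius one for $P=0$, $C=1$. They and Sadeghi, Banert and Giselsson [8] give norm safeguards for forward-backward steps, and [9] studies rates under relative errors. Adding the cost decrease of $P$ further steps to the descent argument gives radius $\sqrt{2P+1}$, whereas the exact radius turns out to be $P+1$. Long-step schedules [10] also give up monotonicity of the cost, but they use prescribed scalar steps.

Our tools have known origins. Lemma 1 adapts the tight analysis of Teboulle and Vaisbourd [11]; see also [12]. Moreau envelopes serve as potentials in [13], and along proximal gradient steps in [14]. Huber worst cases and the semidefinite formulation come from performance estimation [15,16], and cycles are used as counterexamples in [17]. For local convergence and possible failure of general extended Kalman filters, see [18].

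**Organization.** Section 2 defines safe gains. Sections 3 and 4 treat smooth and composite costs, and Section 5 the extended Kalman filter. The Appendix contains the proofs.

**Notation.** Norms are Euclidean or spectral, and $[\cdot]^{\circ s}$ is $s$-fold composition. The Moreau envelope of $F$ is $\mathsf M_tF(x)=\min_v\{F(v)+\|x-v\|^2/(2t)\}$, with minimizer $\mathrm{prox}_{tF}(x)$. We write $\mathcal B(\varrho)=\{K:\|K-I\|\le\varrho\}$.

## 2 Problem formulation and assumptions

The following is in force throughout.

**Assumption 1.** Each $\bar f_k$ is $\mu$-strongly convex and $L$-smooth, and $g$ is closed, convex and proper. Moreover, $P,C\ge1$ and $0<\alpha\le\beta=1/L$.

Here $L$ is any valid upper bound, so our sufficient conditions also cover shorter steps. We set

$$N=P+C,\qquad T=P\alpha+C\beta,\qquad T'=T-\beta,\qquad \lambda=\frac{P\alpha}{C\beta}.$$

Several results use the condition

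$$\lambda\ge1\quad\text{or}\quad C=1.\tag{3}$$

The least one can ask of a filter is that it solve a problem with no noise and no drift. We call a problem *nominal* if the smooth cost is a fixed function $f$ and both phases of (2) use $\nabla f$.

**Definition 1.** A set $\mathcal K\subset\mathbb R^{n\times n}$ is *safe* if $x_k\to x^\star$ for every nominal problem, every $\mu>0$, every $x_0$, and every sequence $K_k\in\mathcal K$. The *gain margin* is the supremum of the radii $\varrho$ for which $\mathcal B(\varrho)$ is safe in all dimensions. It is denoted by $\varrho_{\rm sm}$ when only $g\equiv0$ is allowed, and by $\varrho_{\rm co}$ when $g$ is arbitrary.

A set is *orthogonally invariant* if it contains $UKU^{\mathsf T}$ whenever it contains $K$ and $U$ is orthogonal. These are the sets whose description does not depend on the choice of orthonormal coordinates.

## 3 The unconstrained case

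### 3.1 A closed-form answer

**Theorem 1.** *Let $g\equiv0$ and let (3) hold. In every dimension:*

1. *An orthogonally invariant set of gains is safe if and only if it is contained in $\mathcal B(1+\lambda)$.*
2. *A constant normal gain is safe if and only if its eigenvalues lie in the disc $|z-1|\le1+\lambda$.*

*The "only if" parts hold without (3).*

In particular, the safe constant scalar gains form the interval $[-\lambda,\,2+\lambda]$. The whole matrix ball with this diameter is safe, so the worst case is not made worse by asymmetry or by arbitrarily fast switching. Gain schedules inside the ball need no bound on their rate of variation, unlike the parameter-varying design of [1].

The proof shows that $\mathsf M_{T'}f$ is a Lyapunov function common to all these gains.

### 3.2 Any number of steps

Let $w$ and $u$ be the outcomes of one nominal round started at $x$, and define

$$c=\sup\frac{\|u-w\|}{\|x-v\|}.\tag{4}$$

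The supremum is over all dimensions, all convex $L$-smooth $f$, all minimizers $v$ of $f$, and all $x\ne v$. Gradient steps are nonexpansive, so $c$ is finite.

**Theorem 2.** *For all $P,C$, one has $\varrho_{\rm sm}=1/c$.*

A single round thus decides stability under all gain sequences. The number $c^2$ is the value of a semidefinite program with an $(N+1)\times(N+1)$ Gram matrix, given in Appendix A.3. Under (3), Theorem 1 gives $c=1/(1+\lambda)$. This formula fails when correction dominates.

**Proposition 1.** *If $\lambda<1$ and $C(1-\lambda)^2\ge2$, then $\varrho_{\rm sm}<1+\lambda$.*

Hence no number below one can replace the threshold on $\lambda$ in (3).

## 4 The general case

### 4.1 The price of a non-smooth term

With a matrix gain, $x_k$ may leave the domain of $g$, so the cost itself cannot be a Lyapunov function. Its Moreau envelope is finite everywhere, and the argument survives.

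**Theorem 3.** *Let $g$ be arbitrary.*

1. *Under (3), the ball $\mathcal B\big(\sqrt{TT'}/(C\beta)\big)$ is safe.*
2. *If $\alpha=\beta$, some constant gain in $\mathcal B\big((N(N-1)+\sqrt N)^{1/2}/C\big)$ produces a two-cycle on a nominal problem in $\mathbb R^2$.*
3. *For all $P,C$, the set $\{K:\|K\|\le\varrho\}$ is safe if and only if $\varrho\le\lambda$.*

Under (3) with $\alpha=\beta$, it follows that

$$C\varrho_{\rm sm}=N,\qquad C\varrho_{\rm co}=N-\tfrac12+O(N^{-1/2}).$$

The loss due to $g$ is therefore real, and it tends to half a step. For the step counts simulated in [1], taking $\alpha=\beta$, our results give the following values.

| $(P,C)$ | $(1,1)$ | $(5,1)$ | $(5,5)$ | $(1,5)$ |
|---|---|---|---|---|
| $\varrho_{\rm sm}$ | $2$ | $6$ | $2$ | $<1.2$ |
| $\varrho_{\rm co}$ | $[1.41,1.85]$ | $[5.47,5.70]$ | $[1.89,1.94]$ | $<1.2$ |

### 4.2 Tracking with noise and drift

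We return to Problem (1). Put $\epsilon^{\rm p}_k=\sup_x\|\mathsf J_k(x)-\nabla\bar f_k(x)\|$ and $\epsilon^{\rm c}_k=\sup_x\|\nabla f(x;y_k)-\nabla\bar f_k(x)\|$.

**Assumption 2.** For all $k$,

$$\sup_x\|\nabla\bar f_k(x)-\nabla\bar f_{k-1}(x)\|\le\mu\Delta,\qquad \mathbf E\big[(P\alpha\epsilon_k^{\rm p}+C\beta\epsilon_k^{\rm c})^2\big]\le T^2\sigma^2.$$

This is stronger than what [1] assumes. It holds in the recurring example of [1], where the data enter the cost linearly. No independence or unbiasedness is required.

Let $T_g=T$ if $g\equiv0$ and $T_g=T'$ otherwise. Then $\varrho_g=\sqrt{TT_g}/(C\beta)$ is the safe radius of Theorem 1 or of Theorem 3(1), respectively.

**Theorem 4.** *Let (3) and Assumption 2 hold, and let $\theta\in[0,1)$. For any random gains $K_k\in\mathcal B(\theta\varrho_g)$,*

$$\limsup_{k\to\infty}\big(\mathbf E\|x_k-x_k^\star\|^2\big)^{1/2}\le\frac{1+\mu T}{1-\theta}\left[\frac{4\sqrt{1+\mu T}}{\mu T}\,\Delta+(1+2\theta\varrho_g)\sqrt{\frac{T}{T_g}}\,\frac{\sigma}{\mu}\right].$$

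*The squared transient decays as $\gamma^k$, where $\gamma=(1+\theta\mu T)/(1+\mu T)$.*

For fixed $\theta,\lambda$ and $\mu T\le1$, the bound is $O(\Delta/(\mu T)+\sigma/\mu)$. This is the order that the usual contraction argument gives for $K=I$.

**Remark 1.** Accuracy of the predictor at the optimizer alone would not suffice. Take $f=Lx^2/2$, $g\equiv0$, $\mathsf J_k(x)=\mu x$, $P=C=1$, $\alpha=\beta$ and $K=5/2$. Then $x_k=-\frac32(1-\mu/L)x_{k-1}$, which diverges for $L>3\mu$.

## 5 The extended Kalman filter

Let $g\equiv0$ and suppose that both phases are differentiable. Write $D_k=\partial w_{k+1}/\partial x_k$ and $H_k=I-\partial u_k/\partial w_k$. The TV-EKF of [1], in standard Kalman form, is (2) with

$$K_k=\Sigma_kH_k^{\mathsf T}(H_k\Sigma_kH_k^{\mathsf T}+R_k)^{-1},\qquad \Sigma_{k+1}=D_k(I-K_kH_k)\Sigma_kD_k^{\mathsf T}+Q_k.\tag{5}$$

The authors of [1] observed no sensitivity to the starting point, and suggested that contractivity of the two phases explains it. The next result shows how far this explanation holds.

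**Theorem 5.** *Let $\kappa=L/\mu$ and $\kappa_0=2\cdot10^8$.*

1. *Suppose $0\preceq Q_k\preceq qI$, $R_k\succeq rI\succ0$, $\|D_k\|\le\zeta<1$, and*
$$q/r<4\lambda^2(1-\zeta^2).$$
*On nominal problems, where one can take $\zeta=(1-\alpha\mu)^P$, the filter converges from every $x_0$ and $\Sigma_1\succeq0$. Under (3) and Assumption 2, it obeys the asymptotic bound of Theorem 4 for some $\theta<1$.*
2. *Let $P=C=1$, $\alpha=\beta$, $Q_k=qI$, $R_k=rI$ and $\kappa\ge\kappa_0$. If $q/r\le4/\kappa$, the filter converges globally on every twice differentiable nominal problem. If $q/r\ge\kappa_0/\kappa$, it diverges geometrically for some $C^\infty$ nominal problem and some initialization.*

The threshold is thus of order $1/\kappa$; we have not optimized $\kappa_0$. Even $Q_k=R_k$ can fail. In the example, covariance accumulates in many directions and is released as a large gain in one direction at a time.

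**Remark 2 (A safeguard).** Project the Kalman update onto the ball with center $u_k$ and radius $\theta\varrho_g\|u_k-w_k\|$, at cost $O(n)$. By (6) below, the result is produced by a gain in $\mathcal B(\theta\varrho_g)$. Theorem 4 then applies whatever the covariances are. The same device works for any other proposed update, also when $g\not\equiv0$.

## 6 Conclusions

When prediction lasts at least as long as correction, the gains that an optimization filter tolerates on smooth costs are determined by the ratio of the two durations. Moreau envelopes reveal this region, while contraction factors do not. We have not obtained a closed form for (4) when (3) fails, and $\varrho_{\rm co}$ is only bracketed.

## A Proofs

### A.1 Supporting results

We use three standard facts about a convex $L$-smooth function $f$; see [19, Theorem 18.15] for the first two.

- **(F1)** $f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(z)\|^2$.
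- **(F2)** Such functions are exactly the envelopes $f=\mathsf M_\beta\tilde f$ of closed convex proper functions $\tilde f$. One has $\nabla f(x)=G$ if and only if $G\in\partial\tilde f(x-\beta G)$. The functions $f$ and $\tilde f$ have the same infimum and the same minimizers.
- **(F3)** If $f$ is $\mu$-strongly convex, with $\mu\ge0$, a proximal gradient step of size $h\le1/L$ is $(1-\mu h)$-Lipschitz.

To *regularize* $f$ at a minimizer $v$ means to replace it by $(1-\varepsilon)f+\frac{\varepsilon L}2\|\cdot-v\|^2$. The result is strongly convex and $L$-smooth. Strict inequalities between the points of one round persist for small $\varepsilon$.

If $u\ne w$, any point $x^+$ is the output of the gain

$$K=I+\frac{(x^+-u)(u-w)^{\mathsf T}}{\|u-w\|^2},\qquad\text{for which}\qquad\|K-I\|=\frac{\|x^+-u\|}{\|u-w\|}.\tag{6}$$

Consider one nominal round for $F=f+g$. Denote its points by $z_0=x,z_1,\dots,z_N$, so that $z_P=w$ and $z_N=u$. Let $h_i\in\{\alpha,\beta\}$ be the step sizes and $t_i=h_1+\dots+h_i$, with $t_0=0$. Put

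$$G_i=\frac{z_{i-1}-z_i}{h_i},\qquad s_i=\|G_i\|,\qquad p_i=G_i-\nabla f(z_{i-1})+\nabla f(z_i).$$

Since $G_i-\nabla f(z_{i-1})\in\partial g(z_i)$, we have $p_i\in\partial F(z_i)$.

**Lemma 1.** *One has $s_{i+1}\le\|p_i\|\le s_i$. For $i\ge2$,*

$$F(z_{i-1})-F(z_i)\ge\tfrac{h_i}2\big(s_i^2+\|p_i\|^2\big).\tag{7}$$

*For $1\le j\le N$ and $v\in\operatorname{dom}g$,*

$$2t_j\big(F(z_j)-F(v)\big)+\sum_{i\le j}h_i\big(t_{i-1}s_i^2+t_i\|p_i\|^2\big)\le(1-\mu\alpha)\|x-v\|^2.\tag{8}$$

*Proof.* Let $\delta_i=f(z_i)-f(z_{i-1})-\langle\nabla f(z_{i-1}),z_i-z_{i-1}\rangle\ge0$. By (F1) and $h_i\le1/L$,

$$\delta_i\le h_i\langle G_i-p_i,G_i\rangle-\tfrac{h_i}2\|G_i-p_i\|^2=\tfrac{h_i}2\big(s_i^2-\|p_i\|^2\big).$$

Thus $\|p_i\|\le s_i$. Monotonicity of $\partial g$ between $z_i$ and $z_{i+1}$ reads $\langle p_i-G_{i+1},G_{i+1}\rangle\ge0$, which gives $s_{i+1}\le\|p_i\|$.

Strong convexity of $f$ at $z_{i-1}$ and convexity of $g$ at $z_i$ yield

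$$F(v)\ge F(z_i)-\delta_i+\langle G_i,v-z_i\rangle+\tfrac\mu2\|z_{i-1}-v\|^2.$$

Inserting the bound on $\delta_i$ and expanding the inner product, we obtain

$$2h_i\big(F(z_i)-F(v)\big)+h_i^2\|p_i\|^2\le(1-\mu h_i)\|z_{i-1}-v\|^2-\|z_i-v\|^2.$$

The choice $v=z_{i-1}$ gives (7). For (8), sum over $i\le j$ and apply (7) in the identity

$$\sum_{i\le j}h_iF(z_i)=t_jF(z_j)+\sum_{i=2}^jt_{i-1}\big(F(z_{i-1})-F(z_i)\big).\qquad\diamondsuit$$

Define $\pi_1=0$ and $\pi_i=t_{i-1}(h_{i-1}+h_i)/(TT')$ for $2\le i\le N$. Let $S^2=\sum_i\pi_is_i^2$. Collecting coefficients shows that

$$TT'S^2=\sum_{i<N}h_i\big(t_{i-1}s_i^2+t_is_{i+1}^2\big)+\beta T's_N^2.\tag{9}$$

If every $s_i$ is replaced by one, the right side equals $T'^2+\beta T'=TT'$. Hence $\sum_i\pi_i=1$, and $S\ge s_N$.

**Lemma 2.** *Let $V=\mathsf M_{T'}F-\min F$ and $\hat x=\mathrm{prox}_{T'F}(x)$. For every point $x^+$,*

$$V(x^+)\le\min\Big\{V(x)-\frac{\mu\alpha}{2T'}\|x-\hat x\|^2-\frac T2S^2,\ \ \frac{S^2}{2\mu}\Big\}+\frac{\|x^+-u\|^2}{2T_g}.\tag{10}$$

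*Under (3), one also has $\|u-w\|\le C\beta S$.*

*Proof.* Normalize $\min F=0$ and set $\ell=F(z_{N-1})-\frac\beta2s_N^2$. Apply (8) with $j=N-1$ and $v=\hat x$. Using $\|p_i\|\ge s_{i+1}$ and (9), we get

$$\ell\le V(x)-\frac{\mu\alpha}{2T'}\|x-\hat x\|^2-\frac T2S^2.$$

For general $g$, we have $V(x^+)\le F(u)+\|x^+-u\|^2/(2T')$. Here $F(u)\le\ell$ by (7), and $F(u)\le\|p_N\|^2/(2\mu)\le S^2/(2\mu)$ by strong convexity.

For $g\equiv0$, smoothness at $z_{N-1}$ gives $f\le\ell+\|\cdot-u\|^2/(2\beta)$. Taking envelopes yields $V(x^+)\le\ell+\|x^+-u\|^2/(2T)$. Moreover, $\ell\le f(z_{N-1})\le s_N^2/(2\mu)\le S^2/(2\mu)$. This proves (10).

Let $\nu_i=1/C$ for $i>P$ and $\nu_i=0$ otherwise. If $\lambda\ge1$, then $\pi_i\le2\beta/T\le1/C$ for $i\ge P+2$. If $C=1$, there is no such index. Since $s_i$ is nonincreasing, every term of $\sum_i(\pi_i-\nu_i)(s_i^2-s_{P+1}^2)$ is nonnegative. Both families of weights sum to one, so

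$$S^2\ge\frac1C\sum_{i>P}s_i^2\ge\frac{\|u-w\|^2}{(C\beta)^2}.\qquad\diamondsuit$$

### A.2 Proof of Theorem 1

*Sufficiency.* We treat any $g$. For $K\in\mathcal B(\varrho_g)$, Lemma 2 gives $\|x^+-u\|^2\le TT_gS^2$, and then

$$V(x_k)\le V(x_{k-1})-\frac{\mu\alpha}{2T'}\|x_{k-1}-\mathrm{prox}_{T'F}(x_{k-1})\|^2.$$

Thus $x_k-\mathrm{prox}_{T'F}(x_k)\to0$. The proximal map is a strict contraction with fixed point $x^\star$, so $x_k\to x^\star$. For $g\equiv0$, we have $\varrho_g=1+\lambda$.

*Necessity.* Suppose $\|(K-I)e\|>1+\lambda$ for a unit vector $e$. Take $f=\mathsf M_\beta\|\cdot\|$, whose gradient is $x/\max\{\|x\|,\beta\}$. From $x=Te$ we get $w=C\beta e$ and $u=0$, so the output has norm greater than $T$.

Regularize $f$ at $0$, and let $\phi(s)$ be the norm of the output from $se$ with gain $K$. Then $\phi$ is continuous and $\phi(T)>T$. The cost is radial, so from any point $sUe$, with $U$ orthogonal, the gain $UKU^{\mathsf T}$ also gives norm $\phi(s)$.

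If $\phi(s)=s$ for some $s>T$, we obtain an orbit of constant norm $s$. Otherwise $\phi(s)>s$ on $[T,\infty)$, and we obtain an orbit of increasing norm. Neither orbit converges to $0$.

For normal $K$, the norm $\|K-I\|$ is the largest value of $|z-1|$ over the eigenvalues $z$. If it exceeds $1+\lambda$, run the construction in the invariant line or plane of such an eigenvalue. The required maps $U$ are signs or plane rotations, which commute with $K$ there. The gain is therefore constant. ∎

### A.3 Proof of Theorem 2

*Step 1: a comparison property.* Let $f=\mathsf M_\beta\tilde f$ be convex and $L$-smooth. We claim that

$$\tilde f(v)\le\tilde f(u)\quad\Longrightarrow\quad\|u-w\|\le c\|x-v\|.\tag{11}$$

Put $\hat z_i=z_{i-1}-\beta G_i$. Then $G_i\in\partial\tilde f(\hat z_i)$ and $\hat z_N=u$. With $d=\hat z_i-\hat z_{i+1}$, we have

$$h_iG_{i+1}=d+(\beta-h_i)(G_i-G_{i+1}).$$

Monotonicity of $\partial\tilde f$ now gives $\langle G_{i+1},d\rangle\ge0$, and hence $\tilde f(\hat z_i)\ge\tilde f(\hat z_{i+1})$.

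The function $\max\{\tilde f,\tilde f(u)\}$ therefore agrees with $\tilde f$ at every $\hat z_i$ and keeps $G_i$ as a subgradient there. By (F2), its envelope generates the same round and is minimized at $v$. Definition (4) gives (11).

*Step 2: radii below $1/c$ are safe.* Take a nominal orbit with gains in $\mathcal B(\varrho)$, where $c\varrho<1$. Let $d_k=u_k-w_k$ and $b=\tilde f(u_1)-\min\tilde f<\infty$. We view $m$ successive rounds as one round for the envelope of

$$\Phi(\xi_1,\dots,\xi_m,s)=\sum_{k=1}^m\tilde f(\xi_k)+s,\qquad s\in\mathbb R.$$

Started at $(x_1,\dots,x_m,0)$, this round ends at $(u_2,\dots,u_{m+1},-T)$. The value of $\Phi$ at $v=(u_1,\dots,u_m,-T-b)$ is at most its value at that endpoint. By (11),

$$\sum_{k=2}^{m+1}\|d_k\|^2\le c^2\Big(\varrho^2\sum_{k=1}^m\|d_k\|^2+(T+b)^2\Big).$$

Since $m$ is arbitrary, $\sum_k\|d_k\|^2<\infty$. By (F3), $\|d_k\|\ge(1-(1-\mu\beta)^C)\|w_k-x^\star\|$. Hence $x_k=w_k+K_kd_k\to x^\star$.

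*Step 3: radii above $1/c$ are not safe.* Let $c\varrho>1$. After translation and regularization, (4) provides a strongly convex $f$, minimized at $0$, and a point $x\ne0$ with $\|x\|<\varrho\|u-w\|$.

Consider the separable sum of $m$ copies of $f$. Start with the first block at $x$ and the others at $0$. After each round, form the output from $u_k$ by resetting the next block, in cyclic order, to $x$.

The block being reset is either zero or has run for $m$ rounds since its last reset. For large $m$, the jump therefore has length at most

$$\big(1+(1-\mu\beta)^m\big)\|x\|\le\varrho\|u-w\|\le\varrho\|u_k-w_k\|.$$

The last inequality holds because one block starts each round at $x$. By (6), gains in $\mathcal B(\varrho)$ realize these jumps, and $\|x_k\|\ge\|x\|$ for all $k$. ∎

*The semidefinite program.* Set $\hat z_\star=G_\star=0$. Then $c^2$ is the supremum of $\beta^2\|\sum_{i>P}G_i\|^2$ subject to

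$$\|x\|^2\le1,\qquad\psi_i\ge\psi_j+\langle G_j,\hat z_i-\hat z_j\rangle\quad\text{for } i,j\in\{1,\dots,N,\star\}.$$

All these expressions are linear in $\psi$ and in the Gram matrix of $x,G_1,\dots,G_N$. The constraints are necessary by convexity of $\tilde f$. They are sufficient because one can take $\tilde f=\max_j\{\psi_j+\langle G_j,\cdot-\hat z_j\rangle\}$.

### A.4 Proof of Proposition 1

Scale the cost so that $\beta=1$. The hypotheses give $C\ge2$ and $m:=T(1-\lambda)-1>0$. For $\eta>0$, let $b=(1,0)$, $a=(1+m\eta^2,\eta)$, and

$$\tilde f(z)=\max\{0,\ \langle b,z\rangle,\ 1+\langle a,z-b\rangle\}.$$

The point $v=(0,m\eta)$ is a minimizer. Since $\|a\|^2\ge\langle a,b\rangle\ge1$, the vector $a$ is a subgradient on the ray $\{b+sa:s\ge0\}$, and $b$ is a subgradient at $0$.

By (F2), the round for $\mathsf M_1\tilde f$ from $x=b+(T-1)a$ has gradient $a$ in its first $N-1$ steps and gradient $b$ in the last. Thus $w=b+(C-1)a$ and $u=0$. Using $1/C=(1+\lambda)/T$, we find

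$$\frac{\|u-w\|^2}{C^2}-\frac{\|x-v\|^2}{T^2}=\eta^2\Big[(1-\lambda)^2-\frac2T+\frac1{C^2}\Big]+O(\eta^4).$$

The bracket is positive because $T\ge C$. Hence $c>C/T=1/(1+\lambda)$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 3

Part 1 was proved in A.2.

*Part 2.* Scale so that $\alpha=\beta=1$, and choose an acute angle $\vartheta$ with $\sin^2\vartheta=1/(2\sqrt N)$. Set

$$e=(1,0),\quad b=\tfrac{\cos\vartheta}2(\cos\vartheta,-\sin\vartheta),\quad a=e-b,\quad u=-\tfrac{\cos^2\vartheta}{4\sin\vartheta}(\sin\vartheta,\cos\vartheta).$$

Then $\langle b,u\rangle=\langle a,u+b\rangle=0$, while $\langle a,e\rangle$ and $\langle b,e\rangle$ are positive. Take $f=\mathsf M_1|\langle a,\cdot\rangle|$ and $g=|\langle b,\cdot\rangle|$.

The points $z_i=u+(N-i)e$ form a round. Indeed, $\langle a,z_{i-1}-a\rangle\ge0$ gives $\nabla f(z_{i-1})=a$, and $\langle b,z_i\rangle\ge0$ gives $b\in\partial g(z_i)$. With $x=z_0$, we have $\|u-w\|=C$ and

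$$\|x+u\|^2=N^2-N\cos^2\vartheta+\frac{\cos^4\vartheta}{4\sin^2\vartheta}<N(N-1)+\sqrt N.$$

Regularize $f$ at $0$. By (6), a gain in the stated ball sends $x$ to $-x$. Both functions are even, so the same gain sends $-x$ to $x$.

*Part 3.* Let $\|K\|\le\lambda$ and $t=P\alpha$. Then $\|x^+-w\|\le\lambda C\beta s_{P+1}=ts_{P+1}$. For $j=P$, the sum in (8) is at least $t^2s_{P+1}^2$. Taking $v=\mathrm{prox}_{tF}(x)$ gives

$$\mathsf M_tF(x^+)\le F(w)+\frac t2s_{P+1}^2\le\mathsf M_tF(x)-\frac{\mu\alpha}{2t}\|x-v\|^2.$$

Convergence follows as in A.2. For $\varrho>\lambda$, the gain $-\varrho I$ is unsafe by the necessity part of Theorem 1. ∎

### A.6 Proof of Theorem 4

Let $F_k=\bar f_k+g$ and $V_k=\mathsf M_{T'}F_k-\min F_k$.

*Noise.* Let $\bar w,\bar u,S$ refer to the exact round for $F_k$ started at $x_{k-1}$. By (F3), both $\|w_k-\bar w\|$ and $\|u_k-\bar u\|$ are at most $\eta_k=P\alpha\epsilon_k^{\rm p}+C\beta\epsilon_k^{\rm c}$. Hence

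$$\|x_k-\bar u\|\le\theta\sqrt{TT_g}\,S+(1+2\theta\varrho_g)\eta_k.$$

Insert this in (10) and use $(\theta a+b)^2\le\theta a^2+b^2/(1-\theta)$. With $n_k=(1+2\theta\varrho_g)^2\eta_k^2/(2T_g(1-\theta))$, we get

$$V_k(x_k)\le\min\Big\{V_k(x_{k-1})-\frac{(1-\theta)T}2S^2,\ \ \frac{1+\theta\mu T}{2\mu}S^2\Big\}+n_k.$$

Averaging the two bounds with weights $\gamma$ and $1-\gamma$ cancels $S^2$:

$$V_k(x_k)\le\gamma V_k(x_{k-1})+n_k.\tag{12}$$

*Drift.* Fix $v\in\operatorname{dom}g$, and let $e_k=F_k(v)-\min F_k$ and $b=\sqrt{2\mu}\,\Delta$. The function $\bar f_k-\bar f_{k-1}$ is $\mu\Delta$-Lipschitz, so

$$e_k\le e_{k-1}+\mu\Delta\|v-x_k^\star\|\le e_{k-1}+b\sqrt{e_k}.$$

This implies $\sqrt{e_k}\le\sqrt{e_{k-1}}+b$. The inequality persists when $\|x-v\|^2/(2T')$ is added under both roots. Minimizing over $v$ gives $\sqrt{V_k}\le\sqrt{V_{k-1}}+b$.

*Recursion.* Put $a_k=(\mathbf EV_k(x_k))^{1/2}$ and $\bar n=\sup_k\mathbf En_k$. By (12) and Minkowski's inequality, $a_k^2\le\gamma(a_{k-1}+b)^2+\bar n$.

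Let $A=\sqrt\gamma\,b/(1-\sqrt\gamma)$ and $\xi_k=\max\{a_k-A,0\}$. Since $\sqrt\gamma(A+b)=A$, we obtain $\xi_k^2\le\gamma\xi_{k-1}^2+\bar n$. Therefore

$$a_k\le\gamma^{k/2}a_0+\frac{2b}{1-\gamma}+\sqrt{\frac{\bar n}{1-\gamma}}.$$

Strong convexity gives $V_k(x)\ge\mu\|x-x_k^\star\|^2/(2(1+\mu T))$. Substituting $1-\gamma=(1-\theta)\mu T/(1+\mu T)$ and $\mathbf E\eta_k^2\le T^2\sigma^2$ completes the proof. ∎

### A.7 Proof of Theorem 5

*Convergence.* With $Z=R_k^{-1/2}H_k\Sigma_k^{1/2}$, the gain is

$$K_k=\Sigma_k^{1/2}Z^{\mathsf T}(ZZ^{\mathsf T}+I)^{-1}R_k^{-1/2}.$$

Since $s/(1+s^2)\le1/2$, we have $\|K_k\|^2\le\|\Sigma_k\|/(4r)$. Also $0\preceq(I-K_kH_k)\Sigma_k\preceq\Sigma_k$, so $\|\Sigma_{k+1}\|\le\zeta^2\|\Sigma_k\|+q$.

After a deterministic time, $\|K_k\|$ is thus bounded by a constant $\lambda'<\lambda$. Theorem 3(3) gives nominal convergence. Theorem 4 applies from that time on, with $\theta=(1+\lambda')/(1+\lambda)$; the earlier gains are bounded, so the iterate then has a finite second moment. The first claim of part 2 follows from $1-(1-1/\kappa)^2>1/\kappa$.

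*Prescribing Hessians.* Scale so that $L=1$ and $r=1$. Let $A$ be symmetric with spectrum in $[2\mu,1/2]$. Take a locally finite set of points $z$, each with a symmetric matrix $A_z$ whose spectrum lies in the same interval. We claim that some $\mu$-strongly convex, $1$-smooth, $C^\infty$ function satisfies $\nabla f(z)=Az$ and $\nabla^2f(z)=A_z$ at all these points.

Choose disjoint balls of radii $\delta_z\le1$ around the points. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Define

$$f(x)=\tfrac12x^{\mathsf T}Ax+\tfrac12\sum_z\chi\Big(\varepsilon\log\frac{\|x-z\|}{\delta_z}\Big)(x-z)^{\mathsf T}(A_z-A)(x-z).$$

The $j$-th derivatives of each cutoff are $O(\varepsilon\|x-z\|^{-j})$ for $j=1,2$. The Hessian is thus a convex combination of $A$ and $A_z$, up to a uniform error $O(\varepsilon)$. This proves the claim for small $\varepsilon$.

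It now suffices to prescribe Hessians along a divergent orbit of

$$w_k=(I-A)x_{k-1},\qquad x_k=(I-K_kA)w_k.$$

*Divergence for $q\ge400$.* Take $n=1$, $A=1/4$, $x_0=1$, $\Sigma_1=q$, and Hessian $1/20$ at all visited points. Then $\Sigma_k\ge400$ and $K_k\ge10$, so $|x_k|\ge\frac98|x_{k-1}|$.

*Divergence for $\kappa_0/\kappa\le q<400$.* Put $a=10^{-8}q\ge2\mu$, and choose $n\ge3$ with $(1-3a)^{n-1}\le1/4$. Index the basis vectors $e_k$ modulo $n$, and let $W$ be the cyclic shift. The matrix

$$B=\tfrac18I+\tfrac1{32}(W+W^{\mathsf T})$$

has spectrum in $[1/16,3/16]$. Hence $A=\frac12(I-\sqrt{I-4B})$ has spectrum in $[1/16,1/4]$, and $A(I-A)=B$.

Start from $x_0=e_0$ and $\Sigma_1=10^8I$. At $x_k$, prescribe the Hessian $aI$. At $w_k$, prescribe the diagonal Hessian with entry $1/5000$ in position $k$ and $2\mu$ elsewhere.

Recursion (5) stays diagonal. A covariance entry $p$ that meets a Hessian entry $h$ produces the gain $ph/(1+ph^2)$, and is updated to

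$$p^+=\frac{(1-a)^2p}{1+ph^2}+q.$$

This update preserves $p\le10^8$. When $h=2\mu\le10^{-8}$, the gain is at most one. In that case $ph^2\le a$ as well, so $p^+\ge(1-3a)p+q$.

By the initialization and the choice of $n$, an entry therefore satisfies $p\ge10^8/4$ whenever it meets $h=1/5000$. Its gain is then at least $2500$. Thus $K_k=\Lambda_k+\omega_ke_ke_k^{\mathsf T}$, with $\|\Lambda_k\|\le1$ and $\omega_k\ge2500$, and

$$x_k=(I-\Lambda_kA)(I-A)x_{k-1}-\omega_k\langle e_k,Bx_{k-1}\rangle e_k.$$

Let $\xi=|\langle e_{k-1},x_{k-1}\rangle|$, and suppose that the other coordinates of $x_{k-1}$ have joint norm at most $\xi/12$. This holds for $k=1$. The first term above then has norm at most $2\xi$, while

$$|\langle e_k,Bx_{k-1}\rangle|\ge\frac\xi{32}-\frac3{16}\cdot\frac\xi{12}=\frac\xi{64}.$$

Consequently $|\langle e_k,x_k\rangle|\ge37\xi$, and the other coordinates of $x_k$ have norm at most $2\xi$. The hypothesis propagates, and $\|x_k\|\ge36\|x_{k-1}\|$.

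Finally, $\frac34\|x_{k-1}\|\le\|w_k\|<\|x_{k-1}\|$. The visited points are therefore distinct and locally finite, so a single cost realizes all the prescribed Hessians. ∎
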